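\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title[Stabilizing the determinant]{Stabilizing the determinant in functional integrals, with application to epidemic models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}

Laplace approximations to the likelihood of a discretized stochastic differential equation can get worse as the time step shrinks. The SLAM method of Tillinghast counters this by variance stabilization. In several variables, exact stabilization is usually impossible, and it is impossible for the SIR model on which the method was tested. We determine which changes of variables work.

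Take noise level $\eps$, $n$ time steps, and any fixed number $k$ of correction orders. The error in the log likelihood is $O(\eps^{k+1})$ uniformly in $n$, for all admissible data, if and only if the transformed noise covariance has constant \emph{determinant}. For other transformations we identify the error as a Taylor remainder, with leading term proportional to $\eps^{k+1}n^{k+2}$. In the SIR model, two of the three first correction terms diverge linearly in $n$, while their sum stays bounded.

Keywords: functional integral, Laplace approximation, variance stabilization, generalized variance, Euler scheme, SIR model.

\section{Introduction}

We have two aims: to find the changes of variables under which Laplace approximations to a functional integral stay accurate on fine time grids, and to compute the error under the others. When a stochastic differential equation is observed with noise, its likelihood is an integral over unobserved paths. The SLAM method \citep{Till} discretizes time, expands the integrand around a critical path, and computes the first correction terms, called IV, IIIa and IIIb, in time linear in the number of steps. Fine grids are therefore cheap.

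They are not automatically safe. If the noise depends on the state, refining the grid pulls the critical path toward states with little noise. Tillinghast explained this heuristically for Poisson growth and removed it with a square-root transformation. For the SIR model he used $(2\sqrt S,\log I)$, which absorbs the normalizing factor of the transition density, and obtained estimates close to those from Monte Carlo. In several variables, however, a transformation giving constant covariance rarely exists \citep{Holland,Ait}, and we will see that the SIR model has none. So what does a transformation really have to do?

\citet{TK} met the same artifact and avoided it by expanding in the Brownian increments. The continuous-time form of the basic approximation has been studied by \citet{Mark}, \citet{Thyg} and \citet{SG}. These works concern the leading term. For the diffusion itself, with no grid, \citet{BA} proved a small-noise expansion to all orders. For general $N$-dimensional integrals, \citet{KK} bound the error after $k$ corrections by about $\eps^{k+1}N^{k+2}$ and show that this is sharp. That bound becomes useless as the grid is refined.

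There is also a hint from physics. Diagrams for a particle in curved space have divergences that cancel against the volume element \citep{LY}. \citet{JF} proved that they cancel at every order when the measure is compatible with the metric. His result concerns the coefficients of a formal series, so it gives no error bound, but it points to the right condition.

We prove that the transformation must make the determinant of the covariance constant, and that nothing more is needed at any order. The resulting error bound holds however many time steps are used. The main step is an identity that writes the error, in any variables, as a Taylor remainder. We also find the rate at which term IIIb grows with the number of steps. It turns out that this term, the hardest of the three to compute, cannot be left out.

\section{METHODS}

\subsection{Markov process setup}

Let $\Omega\subset\R^p$ be open and connected. Let $b$ be a smooth vector field and $\sigma$ a smooth invertible $p\times p$ matrix function on $\Omega$. Put $h=1/n$ and $N=(n+1)p$. Each $u=(u_0,\dots,u_n)\in\R^N$ determines a path $Y^n(u)=(y_0,\dots,y_n)$ by
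\begin{equation}\label{euler}
y_0=x+u_0,\qquad y_i=y_{i-1}+h\,b(y_{i-1})+\sqrt h\,\sigma(y_{i-1})u_i .
\end{equation}
Throughout, $\xi$ is standard normal in $\R^N$. Taking $u=\sqrt\eps\,\xi$ gives the Euler scheme for $dy=b\,dt+\sqrt\eps\,\sigma\,dW$ on $[0,1]$. The initial law corresponds to a flat prior and a Gaussian measurement $x\in\Omega$ at time zero.

Data at fixed times $t_1,\dots,t_m$ contribute a factor $e^{-\varphi/\eps}$, where $\varphi\ge0$ is a smooth function of the values $y_{\lfloor nt_j\rfloor}$. The marginalized likelihood is
\[
M=(2\pi\eps)^{-N/2}\int e^{-J_n(u)/\eps}\,du,\qquad J_n(u)=\tfrac12|u|^2+\varphi(Y^n(u)),
\]
integrated over those $u$ whose path stays in $\Omega$. We write $M^\infty$ for the corresponding expectation for the diffusion.

Let $\mathcal H=\R^p\times L^2([0,1];\R^p)$. We embed $\R^N$ isometrically in $\mathcal H$, using the step function equal to $u_i/\sqrt h$ on the $i$th interval. For $u\in\mathcal H$, let $Y(u)$ solve $\dot y=b(y)+\sigma(y)u(t)$ with $y(0)=x+u_0$, and put $J(u)=\frac12|u|^2+\varphi(Y(u))$. We call the data \emph{admissible} if, for some $V^*>0$:
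\begin{itemize}
\item[(A1)] On the ball $\frac12|u|^2\le V^*$, the paths $Y(u)$ stay in a compact set $K\subset\Omega$.
\item[(A2)] On this ball $J$ has a unique minimizer $\hat u$, with $J(\hat u)<V^*$ and $D^2J(\hat u)\ge cI$.
\end{itemize}
Here and below, $c$ and $C$ are positive constants independent of $n$ and $\eps$. The data are always assumed admissible. Nothing is assumed near the boundary of $\Omega$, so square-root noise is allowed.

\subsection{Laplace approximation (any order, any variables)}

Let $v$ be a smooth diffeomorphism from $\Omega$ onto an open set, applied at each time point. Define
\[
\Sigma=Dv\,\sigma,\qquad a=\Sigma\Sigma^T,\qquad \psi=\tfrac12\log\det a,\qquad \rho=\log|\det Dv| .
\]
So $a$ is the noise covariance in the new variables, and $\det a$ is the generalized variance. The map from $u$ to $\mathbf v=(v(y_0),\dots,v(y_n))$ is block triangular, which gives
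\begin{equation}\label{jac}
d\mathbf v=h^{np/2}\exp\Big(\sum_{i<n}\psi(y_i)+\rho(y_n)\Big)\,du .
\end{equation}
Hence $M=\int e^{-\ell}d\mathbf v$, where
\begin{equation}\label{ell}
\ell=\frac{J_n}{\eps}+\sum_{i<n}\psi(y_i)+\rho(y_n)+\kappa,\qquad
\kappa=\frac N2\log(2\pi\eps)+\frac{np}2\log h .
\end{equation}

The function $\ell$ need not be bounded below. We take the critical path $\hat{\mathbf v}$ to be its minimizer on the set $\mathcal N$ of paths with $|u-\hat u|<d_0$, for a small fixed $d_0$. Lemma \ref{min} shows that this minimizer is unique and nondegenerate in the ranges we use. The Laplace series is defined by
\begin{equation}\label{series}
\log\int_{\mathcal N}e^{-\ell/\delta}d\mathbf v-\frac N2\log\delta\ \sim\ \frac{c_{-1}}\delta+c_0+c_1\delta+\cdots\qquad(\delta\downarrow0),
\end{equation}
and the approximation of order $k\ge0$ is
\[
\log M_k=c_{-1}+c_0+\dots+c_k .
\]
This is the cumulant expansion of \citet{SM}. Let $H,T,F$ be the second, third and fourth derivatives of $\ell$ at $\hat{\mathbf v}$. Then $M_0=e^{-\ell(\hat{\mathbf v})}(2\pi)^{N/2}|H|^{-1/2}$, and $c_1=IV+IIIa+IIIb$. Summing over repeated Greek indexes,
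\begin{align*}
IV&=-\tfrac18F_{\alpha\beta\mu\nu}H^{-1}_{\alpha\beta}H^{-1}_{\mu\nu},\\
IIIa&=\tfrac18H^{-1}_{\alpha\beta}T_{\alpha\beta\gamma}H^{-1}_{\gamma\lambda}T_{\lambda\mu\nu}H^{-1}_{\mu\nu},\\
IIIb&=\tfrac1{12}T_{\alpha\beta\gamma}H^{-1}_{\alpha\lambda}H^{-1}_{\beta\mu}H^{-1}_{\gamma\nu}T_{\lambda\mu\nu}.
\end{align*}
Basic SLAM computes $M_0$, and higher-order SLAM computes $M_1$.

\subsection{Statement of Results}

\begin{theorem}\label{good}
Suppose $\det a$ is constant. For each $k\ge0$ there are $C,\eps_0,n_0>0$ such that
\[
|\log M_k-\log M|\le C\eps^{k+1}\qquad\text{for all }\eps\le\eps_0\text{ and all }n\ge n_0 .
\]
For fixed $\eps\le\eps_0$, the limit of $\log M_k$ as $n\to\infty$ exists and is within $C\eps^{k+1}$ of $\log M^\infty$.
\end{theorem}

If $\Omega$ is a product of intervals, such a transformation always exists. Replace the first coordinate $y^1$ by $\int^{y^1}|\det\sigma(z,y^2,\dots,y^p)|^{-1}dz$ and keep the other coordinates.

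To describe the other transformations, define for small $s$
\[
V(s)=\min_{|u-\hat u|<d_0}\Big\{J(u)+s\int_0^1\psi(Y_t(u))\,dt\Big\}.
\]

\begin{theorem}\label{law}
For any $v$ and $k\ge0$ there are $\tau_0,n_0>0$ such that, for $n\ge n_0$ and $\eps n\le\tau_0$,
\begin{equation}\label{error}
\log M_k-\log M=\frac{(-1)^k}{(k+2)!}\,\eps^{k+1}n^{k+2}\Big(V^{(k+2)}(0)+O(\eps n)+o(1)\Big).
\end{equation}
The term $o(1)$ tends to zero as $n\to\infty$, uniformly in $\eps$. If $n\to\infty$ with $\eps n=\tau\le\tau_0$ fixed, then
\begin{equation}\label{limit}
\eps\,(\log M_k-\log M)\ \longrightarrow\ V(0)-\sum_{j=0}^{k+1}\frac{(-\tau)^j}{j!}V^{(j)}(\tau).
\end{equation}
Moreover, $V''(0)<0$ unless $D\psi$ vanishes along the whole path $Y(\hat u)$.
\end{theorem}

So when $V^{(k+2)}(0)\ne0$, the approximation of order $k$ breaks down at about $\eps^{-(k+1)/(k+2)}$ steps. Particular data can make this derivative vanish, but not all data can.

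\begin{theorem}\label{iff}
Suppose that solutions of $\dot y=b(y)$ starting in $\Omega$ stay there up to time $1$. Fix $k\ge0$. If $\det a$ is not constant, there are admissible data with $V^{(k+2)}(0)\neq0$. Consequently, the bound in Theorem \ref{good} holds for all admissible data if and only if $\det a$ is constant.
\end{theorem}

The rest of the covariance matrix controls the separate terms. Let $(H^{-1})_{ii}$ be the $i$th diagonal block of $H^{-1}$, let $\partial_\mu=\partial/\partial v^\mu$, and put
\[
\Lambda=\frac14\sum_{i<n}\big((H^{-1})_{ii}\big)_{\mu\nu}\,\tr\big(a^{-1}\partial_\mu a\;a^{-1}\partial_\nu a\big)(\hat v_i).
\]

\begin{theorem}\label{terms}
Suppose $\det a$ is constant. Uniformly for large $n$ and small $\eps$,
\[
IIIa=O(\eps),\qquad IV+IIIb=O(\eps),\qquad \sqrt{IIIb}=\sqrt\Lambda+O(\sqrt\eps).
\]
If $Da\ne0$ at some point of the path $Y(\hat u)$, then $c\eps n\le\Lambda\le C\eps n$.
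\end{theorem}

\section{The Noise Variables and How to Use Them}

Compare \eqref{jac} with \eqref{ell}. The terms that displace the critical path are exactly the log Jacobian from $u$ to $\mathbf v$. Returning to $u$ therefore keeps us inside one family of integrals.

\subsection{Setup, cutoffs, tilted integrals}

Let $K_d$ be the closed $d$-neighborhood of $K$, and fix $d$ with $K_{3d}\subset\Omega$. Multiply $b,\sigma,\varphi,\psi,\rho$ by nonnegative smooth cutoffs with compact support, equal to one when the arguments are in $K_{2d}$. These functions are now defined everywhere, and they and all their derivatives are bounded. The function $J$ is unchanged on the ball in (A1) and exceeds $V^*$ outside it. The symbols $M$ and $M^\infty$ still refer to the original model.

For $\lambda=(s,r)$ define
\begin{gather*}
J_{n,\lambda}(u)=J_n(u)+sh\sum_{i<n}\psi(y_i)+r\rho(y_n),\\
V_n(\lambda)=\min J_{n,\lambda},\qquad Z_n(\eps,\lambda)=(2\pi\eps)^{-N/2}\int_{\R^N}e^{-J_{n,\lambda}/\eps}du .
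\end{gather*}
For $n=\infty$, the Riemann sum becomes an integral and $Z_\infty$ is the corresponding expectation for the diffusion. The next two statements are proved in Section \ref{appA}.

\begin{lemma}\label{min}
For small $d_0$ there are $n_0,\lambda_0,c_*>0$ such that the following holds for $n_0\le n\le\infty$ and $|\lambda|\le\lambda_0$. Paths with $\frac12|u|^2\le V^*$, including those in $\mathcal N$, stay in $K_d$. The function $J_{n,\lambda}$ has a minimizer $\hat u_{n,\lambda}$ within $d_0/2$ of $\hat u$, and
\begin{equation}\label{growth}
J_{n,\lambda}(\hat u_{n,\lambda}+w)\ge V_n(\lambda)+c_*|w|^2\qquad\text{for all }w .
\end{equation}
Each $\lambda$-derivative of $\hat u_{n,\lambda}$ and of $V_n$ is bounded uniformly in $n$. Also $V_n\to V_\infty$ uniformly with all derivatives, and $\hat u_{n,\lambda}\to\hat u$ as $n\to\infty$ and $\lambda\to0$.
\end{lemma}

In particular $V(s)=V_\infty(s,0)$, and the cutoffs do not affect $M_k$.

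\begin{proposition}\label{unif}
For $n_0\le n\le\infty$,
\[
\log Z_n(\eps,\lambda)=-V_n(\lambda)/\eps+G_n(\eps,\lambda),
\]
where $G_n$ is smooth on $\{0\le\eps\le1,\ |\lambda|\le\lambda_0\}$. Each derivative of $G_n$ is bounded uniformly in $n$ and converges uniformly to that of $G_\infty$. For small $\eps$,
\begin{equation}\label{cut}
|\log M-\log Z_n(\eps,0)|\le Ce^{-c/\eps},
\end{equation}
with $M^\infty$ in place of $M$ when $n=\infty$.
\end{proposition}

\subsection{Writing the error as a Taylor remainder}

Set $\lambda=(\eps n,\eps)$. If $\psi\equiv0$, the first entry has no effect, and we set $\lambda=(0,\eps)$ instead. Assume $|\lambda|\le\lambda_0$. In both cases $\ell=J_{n,\lambda}/\eps+\kappa$, and the exponential in \eqref{jac} is $e^{(J_{n,\lambda}-J_n)/\eps}$. Since $J_{n,\lambda}$ is affine in $\lambda$,
\[
\int_{\mathcal N}e^{-\ell/\delta}d\mathbf v
=e^{-\kappa/\delta}h^{np/2}\int_{\mathcal N}\exp\Big(-\frac{J_{n,(1-\delta)\lambda}(u)}{\eps\delta}\Big)du .
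\]
Fix $n$ and $\eps$ and let $\delta\downarrow0$. By \eqref{growth}, extending the last integral to $\R^N$ makes an exponentially small relative change. So, to all orders in $\delta$, the left side of \eqref{series} equals
\[
\kappa-\frac\kappa\delta+\log Z_n\big(\eps\delta,(1-\delta)\lambda\big)
=\kappa-\frac\kappa\delta-\frac{A(\delta)}{\eps\delta}+B(\delta),
\]
where
\[
A(\delta)=V_n((1-\delta)\lambda),\qquad B(\delta)=G_n(\eps\delta,(1-\delta)\lambda).
\]
Add the coefficients of $\delta^{-1},\dots,\delta^k$. The two terms with $\kappa$ cancel, leaving the exact formula
\begin{equation}\label{exact}
\log M_k=-\frac1\eps\sum_{j=0}^{k+1}\frac{A^{(j)}(0)}{j!}+\sum_{j=0}^k\frac{B^{(j)}(0)}{j!}.
\end{equation}
On the other hand, $\log Z_n(\eps,0)=-A(1)/\eps+B(1)$. Because $\eps\le|\lambda|$, we have $B^{(k+1)}=O(|\lambda|^{k+1})$ on $[0,1]$. Taylor's theorem and \eqref{cut} now give, uniformly in $n$,
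\begin{equation}\label{rem}
\log M_k-\log M=\frac{(-1)^k}{\eps\,(k+1)!}\int_0^1z^{k+1}\big((\lambda\cdot\nabla)^{k+2}V_n\big)(z\lambda)\,dz+O(|\lambda|^{k+1}).
\end{equation}

\subsection{Proving Theorems \ref{good}, \ref{law} and \ref{iff}}

\begin{proof}[Proof of Theorem \ref{good}]
Multiplying $v$ by a constant does not change $M_k$, so we may assume $\psi\equiv0$. Then $|\lambda|=\eps$, and \eqref{rem} is $O(\eps^{k+1})$. Every term in \eqref{exact} converges as $n\to\infty$. The same Taylor estimate applies to the limit, with $V_\infty$, $G_\infty$ and $M^\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{law}]
Put $\tau=\eps n$ and use $\lambda=\tau(1,1/n)$. Then
\[
\big((\lambda\cdot\nabla)^{k+2}V_n\big)(z\lambda)=\tau^{k+2}\big(\partial_s^{k+2}V_n(0)+O(\tau+1/n)\big).
\]
Also $\tau^{k+1}=\eps^{k+1}n^{k+2}/n$ and $\partial_s^{k+2}V_n(0)\to V^{(k+2)}(0)$. So \eqref{rem} gives \eqref{error}. For fixed $\tau$, we have $A(\delta)\to V((1-\delta)\tau)$ with all derivatives, and \eqref{exact} gives \eqref{limit}.

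Let $g$ be the gradient of $u\mapsto\int_0^1\psi(Y_t(u))dt$ at $\hat u$. The minimizer defining $V(s)$ is
\begin{equation}\label{response}
\hat u-s\,D^2J(\hat u)^{-1}g+O(s^2),
\end{equation}
so $V''(0)=-\langle g,D^2J(\hat u)^{-1}g\rangle$. Writing $L_t=DY_t(\hat u)$, we have
\[
\langle g,w\rangle=\int_0^1D\psi(Y_t(\hat u))\,L_tw\,dt .
\]
Since $\sigma$ is invertible along the path, $t\mapsto L_tw$ can be any smooth function. Hence $g=0$ exactly when $D\psi$ vanishes along the path.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iff}]
Choose $x$ with $D\psi(x)\ne0$, and let $\bar y$ solve $\dot y=b(y)$ from $x$. Any $\varphi\ge0$ that vanishes at $\bar y$ is admissible. Indeed, (A1) holds for small $V^*$ by Gronwall's inequality, $\hat u=0$, and $D^2J(0)\ge I$. We have $g\ne0$, which settles $k=0$.

Let $k\ge1$. Taking $w=g$ above shows that $L_tg\ne0$ for some $t$. First use $\varphi=\frac12|y_t-\bar y_t|^2$, so that $D^2J(0)=I+L_t^TL_t$. By \eqref{response}, the tilted minimizing path has value $\bar y_t+s\zeta+O(s^2)$ at time $t$, where
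\[
\zeta=-L_t(I+L_t^TL_t)^{-1}g=-(I+L_tL_t^T)^{-1}L_tg\ne0 .
\]
Now add $(\zeta\cdot(y_t-\bar y_t))^{k+2}$ to $\varphi$, cut off close enough to $\bar y_t$ that the sum stays nonnegative. This does not change $D^2J(0)$, so both minimizers satisfy \eqref{response}. Evaluating each objective at the other's minimizer shows that $V(s)$ changes by $|\zeta|^{2k+4}s^{k+2}+O(s^{k+3})$.

At least one of the two choices therefore has $V^{(k+2)}(0)\ne0$. For that choice, \eqref{error} is unbounded as $n\to\infty$ with $\eps n$ equal to a small constant.
\end{proof}

\section{Examples}

\subsection{An exactly solvable check}

Take $\Omega=\R$, $b=0$, $\sigma=1$ and $\varphi=0$, so that $M=1$. Use $v=e^y$, for which $\psi=\rho=y$. Then $\ell$ is quadratic in $u$, and direct calculation gives
\[
\log M_0=-\frac\eps2\Big((n+1)^2+\frac{(n+1)(2n+1)}6\Big)\sim-\frac23\,\eps n^2 .
\]
This agrees with \eqref{error}, since $V(s)=sx-\frac23s^2$. No cutoffs are needed here, $A$ is quadratic, and $B=0$. So \eqref{exact} gives $M_1=1$ exactly. This is why the data must be chosen in Theorem \ref{iff}.

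\subsection{Poisson-distributed growth}

Here $\Omega=(0,\infty)$, $b=\theta y$ and $\sigma=\sqrt{\theta y}$. The transformation $v=2\sqrt y$ gives $a=\theta$, so Theorem \ref{good} applies. With no transformation, $\psi=\frac12\log(\theta y)$ and $V''(0)<0$ for all admissible data. For example, if $\varphi=0$, $n\to\infty$ and $\eps n\to0$, the formula for $V''(0)$ gives
\[
\log M_0-\log M\sim-\frac{\eps n^2}{8x^2}\Big(1+\theta x\int_0^1(1-t)^2e^{-\theta t}dt\Big).
\]
The error depends on $\theta$, so it does not cancel from likelihood ratios.

\subsection{SIR model}

Let $\eps$ be the reciprocal of the population size, and measure $S$ and $I$ in units of that size. On $\Omega=(0,\infty)^2$,
\[
b=\begin{pmatrix}-\beta SI\\ \beta SI-\gamma I\end{pmatrix},\qquad
\sigma=\begin{pmatrix}-\sqrt{\beta SI}&0\\ \sqrt{\beta SI}&-\sqrt{\gamma I}\end{pmatrix}.
\]
Lognormal measurements with log variance proportional to $\eps$ fit our setup. Data lying on a solution of the ODE are admissible, as in the proof of Theorem \ref{iff}. So are nearby data, by the perturbation argument used for Lemma \ref{min}.

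Tillinghast's variables $v=(2\sqrt S,\log I)$ give
\[
a=\begin{pmatrix}\beta I&-\beta\sqrt S\\-\beta\sqrt S&(\beta S+\gamma)/I\end{pmatrix},\qquad\det a=\beta\gamma .
\]
No entry is constant, but the determinant is. Theorem \ref{good} therefore justifies his choice at every order.

No other variables can make $a$ constant, even locally, because the metric $(\sigma\sigma^T)^{-1}$ would then be flat. In the coordinates $X_1=2\sqrt{S/\beta}$ and $X_2=(S+I)/\sqrt\gamma$, this metric is $(dX_1^2+dX_2^2)/I$, with $I=\sqrt\gamma X_2-\beta X_1^2/4$. Its curvature is
\[
\frac I2\,\Delta\log I=-\frac\beta4-\frac{\beta S+\gamma}{2I}<0 .
\]

In Tillinghast's variables $Da$ never vanishes. By Theorem \ref{terms}, for fixed small $\eps$, the terms $IIIb$ and $-IV$ both grow like $\eps n$. Using IV and IIIa without IIIb would thus give an unbounded error as the grid is refined, although using no correction at all gives an error $O(\eps)$.

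\section{Discussion}

A change of variables can be checked by computing one scalar function, $\det(Dv\,\sigma)$. If it is constant, the accuracy of every Laplace order is uniform in the grid. If it is not, then for every order some data make the error unbounded. Proposition \ref{unif} with $\lambda=0$ also gives uniform bounds, for the model considered here, when the expansion is made in the noise variables as in \citet{TK}.

The results assume small noise, a unique nondegenerate optimal path, noisy measurements and an invertible $\sigma$. The constants are not explicit. Theorem \ref{law} follows the critical path only while $\eps n$ is small. That range is enough to show the failure, but it does not describe the later collapse of the path toward the boundary.

\section{Appendix: An expansion that is uniform in the time step}\label{appA}

Write $J_{n,\lambda}(u)=\frac12|u|^2+f(u)$, with $f(u)=\Phi(Y^n(u))$. For $|\lambda|\le1$, the functional $\Phi$ and all its derivatives are bounded with respect to the maximum norm $\|\cdot\|_\infty$ on paths, uniformly in $n$.

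The shift and Taylor expansion below follow the classical method, as in \citet{BA}. We bound exponential moments with a discrete form of the variational formula of \citet{BD}, which \citet{BG} used for cutoff-independent bounds in field theory.

\subsection{Derivatives and minimizers}

\begin{lemma}\label{mom}
Let $|u|\le R$ and $|\eta|\le1$, and let $e_1,\dots,e_j$ be unit vectors. Every moment of
$D^{j+l}f(u+\eta\xi)[e_1,\dots,e_j,\xi,\dots,\xi]$
is bounded uniformly in $n$ and in these choices. The same holds for the $\lambda$-derivatives of $f$.
\end{lemma}

\begin{proof}
Let $X$ be a mixed derivative of $y=Y^n(u+\sum_m\theta_me_m+\eta\xi)$ in $(\theta,\eta)$, of positive order, at $\theta=0$. Differentiating \eqref{euler} gives
\begin{align*}
X_i={}&X_{i-1}+h\,Db(y_{i-1})X_{i-1}+\sqrt h\,(D\sigma(y_{i-1})X_{i-1})(u_i+\eta\xi_i)\\
&+h\alpha_{i-1}+\sqrt h\sum_{g\in\{u,e_1,\dots,e_j,\xi\}}\alpha^g_{i-1}g_i .
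\end{align*}
The $\alpha$'s are polynomials in lower derivatives of $y_{i-1}$, with bounded coefficients. They depend only on $\xi_0,\dots,\xi_{i-1}$, and by induction on the order they have bounded moments. So does $X_0$.

Fix $q\ge2$ and put $\mu_i=\E\max_{m\le i}|X_m|^q$. Apply the Burkholder--Davis--Gundy inequality to the sums containing $\xi_i$. Apply H\"older's inequality to the other sums, using $\sum_i\sqrt h|g_i|\le|g|$. The result is
\[
\mu_i\le C+C\sum_{m=1}^i(h+\sqrt h|u_m|)\,\mu_{m-1}.
\]
The weights sum to at most $1+R$, so Gronwall's inequality bounds $\mu_n$. The chain rule finishes the proof, since $f$ is affine in $\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{min}]
Extend $f$ to $\mathcal H$ by first projecting onto $\R^N$. Minimizers still lie in $\R^N$. On bounded subsets of $\mathcal H$, the paths $Y(u)$ are uniformly $\frac12$-H\"older, and Gronwall's inequality gives $\max_i|Y^n_i(u)-Y_{ih}(u)|\le C\sqrt h$. This proves the claim about $K_d$. It also shows that $J_{n,\lambda}\to J_{\infty,\lambda}$ uniformly on bounded sets. Lemma \ref{mom} with $\eta=l=0$ bounds all derivatives there, so by interpolation they converge too.

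The map $u\mapsto Y(u)$ takes weakly convergent sequences to uniformly convergent ones, by Arzel\`a--Ascoli and uniqueness for the ODE. A minimizing sequence for $J$ therefore converges weakly to $\hat u$ with convergent norms, and so converges strongly.

Choose $d_0$ so that the ball $|u-\hat u|\le d_0$ lies inside the ball in (A1) and $J$ is strongly convex on it. Outside the concentric ball of radius $d_0/2$, the function $J$ exceeds its value at $\hat u$ by a fixed margin. Strong convexity and the margin both persist for $J_{n,\lambda}$ when $n$ is large and $\lambda$ is small, since $f$ is bounded.

This gives a unique minimizer. Inequality \eqref{growth} follows from convexity for small $w$, from the margin for moderate $w$, and from boundedness of $f$ for large $w$. The implicit function theorem gives the derivative bounds. Uniform convergence and \eqref{growth} give convergence of the minimizers and of $V_n$. Interpolation gives convergence of the derivatives of $V_n$.
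\end{proof}

\subsection{Adapted shifts}

Call a random $w\in\R^N$ \emph{adapted} if each $w_i$ is a function of $\xi_0,\dots,\xi_i$. We use the triangular form of the inequality of \citet{Tal}; see also \citet{BKM}. It states that a law with finite relative entropy $\mathcal D$ with respect to the standard normal is the law of $\xi+w$ for some adapted $w$ with $\frac12\E|w|^2\le\mathcal D$.

Let $\Theta$ be continuous with at most linear growth. Apply this statement to the law whose density relative to the standard normal is proportional to $e^{-\Theta}$. We obtain an adapted $w$ with $\E|w|^2<\infty$ and
\begin{equation}\label{var}
-\log\E e^{-\Theta(\xi)}\ge\E\big[\Theta(\xi+w)+\tfrac12|w|^2\big].
\end{equation}
The \emph{truncation} of $w$ at level $R'$ keeps $w_i$ if $\sum_{j\le i}|w_j|^2\le R'^2$ and replaces it by zero otherwise. It is adapted, has norm at most $\min(R',|w|)$, and equals $w$ when $|w|\le R'$.

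\begin{lemma}\label{shift}
Let $u$ be deterministic with $|u|\le R$, let $0<|\eta|\le1$, and let $w$ be adapted. With constants independent of $n$:
\begin{enumerate}
\item[(i)] If $|w|\le R'$, then $\E\|Y^n(u+w+\eta\xi)-Y^n(u+w)\|_\infty^2\le C_{R'}\eta^2$.
\item[(ii)] For every $\alpha>0$, with no bound on $w$,
\[
|\E f(u+w+\eta\xi)-\E f(u+w)|\le\alpha\,\E|w|^2+C_\alpha\eta^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
First suppose $|w|\le R'$. Put $y'=Y^n(u+w+\eta\xi)$, $y''=Y^n(u+w)$, $\bar y=Y^n(u)$ and $X=(y'-y'')/\eta$. Then
\[
X_i=m_i+\sum_{j=1}^i\big\{h\,b_jX_{j-1}+\sqrt h\,(\sigma_jX_{j-1})(u_j+w_j)\big\},\qquad
m_i=\xi_0+\sqrt h\sum_{j=1}^i\sigma(y'_{j-1})\xi_j .
\]
Here $b_j$ and $\sigma_j$ are the averages of $Db$ and $D\sigma$ over the segment from $y''_{j-1}$ to $y'_{j-1}$. Gronwall's inequality gives $\|X\|_\infty\le C\|m\|_\infty$ pathwise. Since $w$ is adapted, $m$ is a martingale, and Doob's inequality proves (i).

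Gronwall's inequality also gives $\|y''-\bar y\|_\infty\le C|w|$. So the segments lie within $C\omega$ of $\bar y$, where
\[
\omega=|w|+|\eta|\,\|X\|_\infty,\qquad \E\omega^2\le C(\E|w|^2+\eta^2).
\]
The centered Gaussian process $\bar X=DY^n(u)\xi$ satisfies the same equation as $X$, with $w=0$ and all coefficients evaluated at $\bar y$. Call its martingale $\bar m$. Subtracting the two equations gives
\[
\|X-\bar X\|_\infty\le C\big(\omega\|X\|_\infty+\|m-\bar m\|_\infty\big),\qquad\E\|m-\bar m\|_\infty^2\le C\E\omega^2 .
\]
Also,
\[
|\Phi(y')-\Phi(y'')-\eta D\Phi(\bar y)\bar X|\le C|\eta|\big(\|X-\bar X\|_\infty+\omega\|X\|_\infty\big).
\]
Since $\E\bar X=0$, the left side of (ii) is at most $C_{R'}|\eta|(\E|w|^2+\eta^2)^{1/2}$.

A general $w$ can be replaced by its truncation at a cost of at most
$4\sup|f|\;\mathbb P(|w|>R')\le4\sup|f|\;\E|w|^2/R'^2$.
Choose $R'$ large and use Young's inequality to get (ii).
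\end{proof}

\subsection{Proof of Proposition \ref{unif}}

Write $u=\hat u_{n,\lambda}$ and $\eps=\eta^2$. Since $\nabla f(u)=-u$, shifting the Gaussian integral by $u$ gives
\[
Z_n(\eta^2,\lambda)=e^{-V_n(\lambda)/\eta^2}\,\E e^{-Q},
\]
where
\[
Q=\frac{f(u+\eta\xi)-f(u)+\eta\langle u,\xi\rangle}{\eta^2}=\int_0^1(1-z)\,D^2f(u+z\eta\xi)[\xi,\xi]\,dz .
\]
The second expression is smooth through $\eta=0$. By Lemmas \ref{min} and \ref{mom}, $Q$ and all its derivatives in $(\eta,\lambda)$ have uniformly bounded moments.

We may assume $c_*<1$. Put $q=1/(1-c_*)>1$. For $\eta\ne0$, apply \eqref{var} to $\Theta=qQ$ and call the resulting shift $w/\eta$. This gives
\[
-\eta^2\log\E e^{-qQ}\ge q\,\E\big[f(u+w+\eta\xi)-f(u)+\langle u,w\rangle\big]+\tfrac12\E|w|^2 .
\]
By \eqref{growth}, $f(u+w)-f(u)+\langle u,w\rangle\ge(c_*-\frac12)|w|^2$. By Lemma \ref{shift}(ii) with $\alpha=c_*/2$, the right side is therefore at least
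\[
\tfrac12\big(1-q(1-c_*)\big)\E|w|^2-C\eta^2=-C\eta^2 .
\]
Thus $\E e^{-qQ}\le C$ uniformly. Fatou's lemma extends this to $\eta=0$.

By H\"older's inequality, every derivative of $e^{-Q}$ in $(\eta,\lambda)$ is uniformly bounded in $L^{q'}$ for $1<q'<q$. We may therefore differentiate under the expectation. Jensen's inequality gives $\E e^{-Q}\ge c$. Hence each derivative of $\log\E e^{-Q}$ is bounded uniformly in $n$.

This function is even in $\eta$, by the symmetry $\xi\mapsto-\xi$. For a smooth even function $\chi$,
\[
\frac{d}{d\eps}\chi(\sqrt\eps)=\frac12\int_0^1\chi''(z\sqrt\eps)\,dz,
\]
which is again a smooth even function of $\sqrt\eps$. Repeating this shows that $G_n=\log\E e^{-Q}$ is smooth in $(\eps,\lambda)$, with uniform bounds.

The Euler scheme converges to the diffusion in probability in the maximum norm \citep{KP}. Since $\Phi$ is bounded and Lipschitz, $Z_n\to Z_\infty$ for each $\eps>0$. So $G_n\to G_\infty$ pointwise there, and Arzel\`a--Ascoli gives convergence of all derivatives up to $\eps=0$.

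It remains to prove \eqref{cut}. The original and cut-off chains agree until they leave $K_{2d}$, and $\varphi\ge0$. Hence $|M-Z_n(\eps,0)|$ is at most the probability of leaving. This is at most $\E e^{-\Psi(Y^n(\eta\xi))/\eps}$, where $\eta=\sqrt\eps$ and
\[
\Psi(y)=V^*\Big(1-d^{-1}\max_i\operatorname{dist}(y_i,K_d)\Big)_+ .
\]
By \eqref{var}, for some adapted $w$,
\[
-\eps\log\E e^{-\Psi(Y^n(\eta\xi))/\eps}\ge\E\big[\Psi(Y^n(w+\eta\xi))+\tfrac12|w|^2\big]\ge V^*-C\eta .
\]
To see the last inequality, note that the bracket exceeds $V^*$ when $\frac12|w|^2>V^*$. Otherwise $w$ equals its truncation at $\sqrt{2V^*}$, and $\Psi(Y^n(w))=V^*$. Since $\Psi$ is Lipschitz, Lemma \ref{shift}(i) applied to the truncation bounds the expected loss by $C\eta$.

The bound passes to the diffusion as $n\to\infty$. Finally, $Z_n(\eps,0)\ge ce^{-V_n(0)/\eps}$ and $V_n(0)\to J(\hat u)<V^*$. Increasing $n_0$ if necessary, we obtain \eqref{cut}. \qed

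\section{Appendix: Growth of Term IIIb}

This section proves Theorem \ref{terms}. Take $\psi\equiv0$ and $\lambda=(0,\eps)$. Derivatives are evaluated at the critical path, and $\|\cdot\|$ is the Frobenius norm of a matrix or tensor.

\subsection{A simplifying coordinate transformation}

For symmetric tensors of orders two and three, Wick's formula gives
\[
\E X[\xi,\xi]^2=2\|X\|^2+(\tr X)^2,\qquad\E X[\xi,\xi,\xi]^2=6\|X\|^2+9|\tr X|^2 ,
\]
where the trace contracts two modes. So Lemma \ref{mom} bounds $\|D^2f\|$, $\|D^3f\|$ and $|\tr D^3f|$. Put $P=I+D^2f$. By \eqref{growth}, its eigenvalues lie in a fixed compact subset of $(0,\infty)$. Therefore
\begin{equation}\label{hs}
\|P^\alpha-I\|\le C\qquad(\alpha=\pm\tfrac12,\,-1).
\end{equation}

Let $L=\partial\mathbf v/\partial u$, with block rows $L_i$, and let $\Pi_iz=z_i$. Then $\|L_i\|\le C$. Also $L_{i-1}\Pi_i^T=0$, because a state does not depend on later noise. With \eqref{hs}, this gives
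\begin{equation}\label{causal}
\sum_{i\ge1}\|L_{i-1}P^\alpha\Pi_i^T\|^2=\sum_{i\ge1}\|L_{i-1}(P^\alpha-I)\Pi_i^T\|^2\le C .
\end{equation}

The three terms are invariant under linear changes of variables, so put $\mathbf v=\hat{\mathbf v}+Lz$. Then $u=\hat u_{n,\lambda}+z+\frac12U[z,z]+\cdots$ for a symmetric bilinear map $U$. As a function of $z$, $\eps\ell$ has Hessian $P$ and third derivative
\begin{equation}\label{third}
\mathcal T[z,z',z'']=D^3f[z,z',z'']+\sum_{\rm cyclic}\langle Pz,U[z',z'']\rangle .
\end{equation}
Let $\widetilde{\mathcal T}$ be $\mathcal T$ with $P^{-1/2}$ applied to each mode. Then
\[
IIIa=\frac\eps8|\tr\widetilde{\mathcal T}|^2,\qquad IIIb=\frac\eps{12}\|\widetilde{\mathcal T}\|^2,\qquad(H^{-1})_{ii}=\eps L_iP^{-1}L_i^T .
\]

\subsection{The leading part of $U$}

For $i\ge1$, Gronwall's inequality gives $\partial f/\partial u_i=O(\sqrt h)$. At the critical path, then, $u_i=O(\sqrt h)$ and $\hat v_i-\hat v_{i-1}=O(h)$. Write $y(\cdot)$ for the inverse of $v$. Equation \eqref{euler} becomes
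\begin{gather*}
u_i=h^{-1/2}\mathcal W(v_{i-1},v_i-v_{i-1})-h^{1/2}(\sigma^{-1}b)(y(v_{i-1})),\\
\mathcal W(v,\Delta)=\sigma(y(v))^{-1}\big(y(v+\Delta)-y(v)\big).
\end{gather*}
We have $\mathcal W(v,0)=0$ and $\mathcal W_\Delta(v,0)=\Sigma^{-1}$. Along the critical path, therefore,
\[
\mathcal W_v,\ \mathcal W_{vv}=O(h),\qquad\mathcal W_\Delta=\Sigma^{-1}+O(h),\qquad\mathcal W_{v\Delta}=\partial(\Sigma^{-1})+O(h).
\]
Put $\zeta=L_{i-1}z$. Differentiating once shows that $(L_i-L_{i-1})z$ equals $\sqrt h\,\Sigma z_i$ plus a linear function of $(\zeta,z_i)$ with coefficients $O(h)$. Differentiating twice and substituting gives
\begin{equation}\label{U}
U_i[z,z]=2\,\Gamma_i[\zeta]z_i+E_i[z,z],\qquad\Gamma_i[\zeta]=-\zeta^\mu(\Sigma^{-1}\partial_\mu\Sigma)(\hat v_{i-1}).
\end{equation}
Here $E_i$ is a quadratic function of the $2p$ variables $(\zeta,z_i)$, with coefficients $O(\sqrt h)$. For $i=0$ we put $E_0=U_0$, a quadratic function of $z_0$ with bounded coefficients. Thus $\|E\|\le C$.

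\subsection{How to expand the sum and group the terms}

Define
\[
\mathcal A[z,z',z'']=\sum_{i\ge1}z_i^T\,\Gamma_i[L_{i-1}P^{-1/2}z'']\,z_i' .
\]
This tensor is block diagonal in its first two modes, with bounded blocks. Applying a matrix $X$ to either of those modes therefore gives a tensor of norm at most $C\|X\|$. By \eqref{hs}, \eqref{third} and \eqref{U}, the tensor $\widetilde{\mathcal T}$ differs by $O(1)$ in norm from the sum of the six permutations of $\mathcal A$.

Group these into three pairs. Each pair is a permutation of the tensor $\mathcal A^+$ obtained from $\mathcal A$ by replacing $\Gamma_i$ with
\[
\Gamma_i[\zeta]+\Gamma_i[\zeta]^T=-\zeta^\mu\,\Sigma^{-1}(\partial_\mu a)\Sigma^{-T}.
\]
Its squared norm is
\[
\|\mathcal A^+\|^2=\sum_{i<n}(L_iP^{-1}L_i^T)_{\mu\nu}\tr(a^{-1}\partial_\mu a\;a^{-1}\partial_\nu a)(\hat v_i)=4\Lambda/\eps .
\]
The three copies are supported on blocks $(i,i,j)$, $(i,j,i)$ and $(j,i,i)$. They overlap only on the blocks $(i,i,i)$, whose total norm is $O(1)$ by \eqref{causal}. Hence $\|\widetilde{\mathcal T}\|=\sqrt{12\Lambda/\eps}+O(1)$, which is the estimate for IIIb.

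For IIIa, contract the last two modes of \eqref{third} with $P^{-1}$. Writing a colon for this contraction, we get
\[
(D^3f:P^{-1})[z]+\langle Pz,U:P^{-1}\rangle+2\tr\big(z'\mapsto U[z,z']\big).
\]
The first term is $O(|z|)$ by \eqref{hs} and the bounds on $D^3f$. By \eqref{U}, block $i\ge1$ of $U:P^{-1}$ is $O(\|L_{i-1}P^{-1}\Pi_i^T\|+\sqrt h)$, and block $0$ is $O(1)$. So the second term is $O(|z|)$ by \eqref{causal}.

The trace in the third term is the derivative of $\log|\det\partial u/\partial z|$ in the direction $z$. Since $\psi\equiv0$, equation \eqref{jac} shows that this logarithm is $-\rho(y_n)$ plus a constant. The third term is therefore $O(|z|)$ as well, and $IIIa=O(\eps)$. Theorem \ref{good} gives $IV+IIIa+IIIb=\log M_1-\log M_0=O(\eps)$, so $IV+IIIb=O(\eps)$.

Finally, $L_i\Pi_0^T$ is $Dv(\hat y_i)$ times a product of $i$ matrices of the form $I+O(h)$, so it has a bounded inverse. It follows that $cI\le L_iP^{-1}L_i^T\le CI$. Thus $\Lambda$ lies between two positive multiples of $\eps\sum_{i<n}\|Da(\hat v_i)\|^2$. The critical path converges uniformly to $Y(\hat u)$ as $n\to\infty$ and $\eps\to0$. If $Da$ is nonzero somewhere on that path, a positive fraction of the summands are bounded below, and $c\eps n\le\Lambda\le C\eps n$. \qed

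\end{document}
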